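\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\brk}{brk}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\overline{h}}
\newcommand{\Tm}{T_{\max}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Globally Near-Optimal Path Parametrization\\ Among Moving Obstacles in Polynomially Many Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an empty path, one backward and one forward sweep find the fastest motion allowed by speed and actuation limits. Moving obstacles make the problem non-convex, and there can be exponentially many ways to pass them. We solve it globally, to any accuracy, for state-dependent actuation limits and for obstacles with curved boundaries in the position--time plane. We assume that the free space consists of $n$ pieces with suitably regular boundaries, and that the agent can always both accelerate and brake, with condition number $\kappa$. Our algorithm returns a dynamically feasible, collision-free, rest-to-rest motion that is at most $2\eps$ slower than any motion with clearance $\eps$. The number of sweeps is polynomial in $n$, $\kappa$ and $\log(1/\eps)$. For piecewise constant limits and semialgebraic obstacles of bounded degree, the bit complexity is polynomial in the input length, $\kappa$ and $\log(1/\eps)$. Here $\kappa$ cannot be replaced by $\log\kappa$ unless $\mathrm{P}=\mathrm{NP}$.
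\end{abstract}

\section{Introduction}

An autonomous car that has chosen its route must still choose its speed. Its engine, brakes and tyres limit that choice, and so does the surrounding traffic. It may have to follow one vehicle, merge ahead of a second and wait for a third. Each vehicle forbids a region of the position--time plane, and the car wants the earliest arrival that avoids them all.

The case without traffic is well understood. It can be solved by integrating bang-bang arcs \cite{Bobrow}, by convex programming \cite{Verscheure}, or by a backward and a forward sweep \cite{TOPPRA}. Spasojevic, Murali and Karaman \cite{SMK} proved the sweeps asymptotically optimal. Their proof rests on the closure of feasible squared speed profiles under pointwise suprema and infima, a lattice structure also used in \cite{Lattice}.

With traffic, the greatest profile is no longer the answer, since it can pay to hang back and take a flying start. Kant and Zucker \cite{KZ} introduced the position--time formulation under speed bounds. \'O'D\'unlaing \cite{OD} gave polynomial algorithms for a particle with a constant acceleration bound between moving barriers. The closest work is that of Johnson and Hauser \cite{JH,JH2}, who propagate intervals of reachable speeds between obstacle corners. Their planner is exact for constant limits, and its polynomial running time is conditional on further assumptions. Grid methods take time polynomial in $1/\eps$ \cite{DXCR}, or are optimal over a fixed set of motion primitives \cite{SIPP}. Mao et al.\ \cite{Mao} point out that the corner-based methods rely on state-independent limits, and they turn to local non-convex optimization instead.

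We give a global algorithm for state-dependent limits and curved obstacles whose number of sweeps is polynomial in $\log(1/\eps)$ (Theorem~\ref{thm:main}). It needs no convexity. It does need the bounds (\ref{eq:bounds}) on the limits, a decomposition of the free space as in Definition~\ref{def:tame}, and a goal that the obstacles stay away from. Polygons, ellipses and vehicles that accelerate harder than the agent are all allowed as obstacles.

Two consequences of the lattice structure make this possible. First, where the agent is able to follow an obstacle, it need only join and leave it along extreme profiles (Theorem~\ref{thm:lane}). Second, at any other place where an obstacle can be touched, each earlier such place creates only polylogarithmically many separate intervals of reachable speeds (Theorem~\ref{thm:pack}). This holds however many intervals the earlier place has, so the count does not compound along the path. We take the propagation of speed intervals from \cite{JH}, and the comparison with motions that keep a safety margin from \cite{DXCR}.

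Section~\ref{sec:prelim} collects facts about profiles, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:char} proves the two structural theorems. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:opt} proves its guarantee and the hardness result.

\section{Preliminaries on Speed Profiles}\label{sec:prelim}

We write $h(s)$ for the squared speed at position $s\in[0,L]$, and call it simply the \emph{speed}. The speed limit is a positive function $B_u\le H$. The actuation limits $f^\pm(s,h)$, defined on $\mathbb R^2$, are measurable in $s$ and $\lambda$-Lipschitz in $h$. We assume
\begin{equation}\label{eq:bounds}
0<a\le f^+\le A,\qquad a\le -f^-\le A,\qquad\text{and set}\qquad \kappa=\max(A,\lambda H)/a .
\end{equation}
This covers slopes, drag, power limits and friction circles, provided the speed limit leaves some acceleration and braking in reserve.

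A \emph{solution} is a Lipschitz function with $f^-(s,h)\le h'\le f^+(s,h)$ almost everywhere. A \emph{profile} is a solution with $0\le h\le B_u$, and its \emph{duration} is $\int h^{-1/2}$. For a point $z=(\sigma,x)$, the \emph{acceleration curve} $\acc_z$ and the \emph{braking curve} $\brk_z$ solve $h'=f^+(s,h)$ and $h'=f^-(s,h)$ through $z$. We write $\vee$, $\wedge$ and $\med$ for the pointwise maximum, minimum and median. The following facts are standard.
\begin{enumerate}
\item Constants are solutions. So are maxima, minima and uniform limits of solutions. Hence there is a greatest profile $\hb\ge\inf B_u$, as in \cite[Theorem 3]{SMK}. We regard $\hb$ as given.
\item A solution that is (strictly) below an acceleration curve at some position remains so to the right. One that is (strictly) above a braking curve also remains so. To the left, the two curves exchange roles. Thus $h(\sigma)\le x$ implies that $h$ lies below the \emph{cone} $\acc_z\vee\brk_z$.
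\item Over a distance of at most $H/a$, the gap between two acceleration curves, or two braking curves, changes by a factor of at most $e^\kappa$. Beyond that distance, a cone with $x\ge0$ exceeds $H$.
\end{enumerate}

\begin{lemma}\label{lem:ramp}
Let $h>0$ be a concatenation of profiles whose jumps have total size at most $d$. Let $x\ge0$ and $x\ge h(\sigma)-d$. Taking the minimum of $h$ with the cone at $(\sigma,x)$ increases the duration by at most $6\sqrt{e^\kappa d}/a$.
\end{lemma}

\begin{proof}
By Gronwall's inequality, $h$ exceeds the cone by at most $d'=2e^\kappa d$. The cone rises at rate at least $a$ on each side. The increase is therefore at most $\frac2a\int_0^\infty\bigl(y^{-1/2}-(y+d')^{-1/2}\bigr)dy=4\sqrt{d'}/a$.
\end{proof}

\section{Problem Definition}\label{sec:problem}

\subsection{Motions and obstacles}

A \emph{motion} with arrival time $T$ is a nondecreasing $C^1$ function $s$ from $[0,T]$ onto $[0,L]$ such that $\dot s^2=h(s)$ for a profile with $h(0)=h(L)=0$. The agent may stop and wait on the way.

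Fix a horizon $\Tm$. Finitely many \emph{stations}, including $0$ and $L$, divide the path into \emph{slabs}. Over each open slab, the free space is a finite disjoint union of \emph{channels}
\[
\{(s,t): g^-(s)\le t\le g^+(s)\}.
\]
The \emph{lower wall} $g^-$ and the \emph{upper wall} $g^+$ are continuous on the closed slab, with values in $[-1,\Tm+1]$. A lower wall bounds an obstacle ahead of the agent, and an upper wall bounds one behind it. All other points over the open slabs form the obstacle set $O$. The last slab has a single channel, which covers the whole range of times. Let $n$ be the total number of channels.

\begin{definition}\label{def:tame}
The decomposition is \emph{tame} if every channel has monotone width $g^+-g^-$, every wall $g$ is $C^1$ with monotone derivative on its open slab, and one of the following holds throughout that slab, where $h_g=(g')^{-2}$.
\begin{enumerate}
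\item[(i)] $g'\le\hb^{-1/2}$.
\item[(ii)] $g'\ge\hb^{-1/2}$, and $h_g$ is a solution.
\item[(iii)] $g'\ge\hb^{-1/2}$, $h_g$ is locally absolutely continuous, and either $h_g'>f^+(s,h_g)$ a.e.\ or $h_g'<f^-(s,h_g)$ a.e.
\end{enumerate}
A wall of type (ii) is a \emph{lane}. A wall of type (iii) is \emph{round} if it is a lower wall with $h_g'>f^+$ or an upper wall with $h_g'<f^-$. All other walls are \emph{inert}.
\end{definition}

Tameness asks for a station wherever one of a few comparisons changes sign. The agent can follow a lane, and it can only graze a round wall. Along any positive profile, the signed time margin to an inert wall is either monotone or first increasing and then decreasing. That margin is therefore smallest at a station.

A motion is \emph{collision-free} if its graph misses $O$. It has \emph{clearance} $\eps$ if its graph is at distance at least $\eps$ from $O$ in the maximum norm. Let $T_\eps$ be the infimum of the arrival times of motions with clearance $\eps$ that arrive by $\Tm$, and let $T_\eps=\infty$ if there are none. We seek a collision-free motion that arrives by $T_\eps+2\eps$.

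Decreasing $\eps$ only strengthens this requirement. We therefore assume that $\eps\le1/2$, that $L,\Tm,H,A\le1/\eps$, and that $a$, $\inf B_u$ and all slab lengths are at least $\eps$. The symbol $\Lambda$ denotes a quantity $(ne^\kappa/\eps)^{c}$, where the absolute constant $c$ may change between occurrences.

\subsection{A reduced problem}

We simplify the instance in three steps.
\begin{enumerate}
\item Insert stations at distance $\eps/4$ on either side of every station. Over the resulting short slabs, replace each channel by the rectangle $\max g^-\le t\le\min g^+$. Every removed point is within $\eps/4$ of $O$. Since the walls are convex or concave, their slopes are now at most $4(\Tm+2)/\eps$.
\item Give each channel a \emph{gate} $[g^-+\eps/4,\ g^+-\eps/4]$ at each of its two stations. Discard the channel if a gate is empty.
\item Delete the inert walls, and move the others into their channels by $\eps/8$ in time. Opposite walls remain at least $\eps/4$ apart.
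\end{enumerate}
A \emph{piece} is a positive profile on an interval together with a \emph{clock} $t(s)$ satisfying $t'=h^{-1/2}$. A \emph{corridor} is a choice of one channel in each slab that the piece traverses. The \emph{violation} of a piece in a corridor is the least $\eta\ge0$ such that its clock respects the walls and gates it meets to within $\eta$. If no corridor is named, we take the least violation over all corridors, which can be found slab by slab.

The next lemma replaces waiting by creeping.

\begin{lemma}\label{lem:reduce}
There is $b\in[1/\Lambda,\eps]$, smaller than $h_g$ on every remaining wall, such that the following hold for $T\le\Tm+\eps$.
\begin{enumerate}
\item[a)] If $T_\eps\le T-\eps$, there is a piece on $[0,L]$ with $h\ge b$, $h(0)=h(L)=b$, $t(0)=0$, $t(L)=T$ and violation $0$.
\item[b)] Let a piece on $[0,L]$ have $h\ge b$, $h(0),h(L)\le2b$, $t(0)=0$ and violation at most $\eps/16$. Its minimum with the cones at $(0,0)$ and $(L,0)$ gives a collision-free motion that arrives by $t(L)+\eps/32$.
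\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a motion with clearance $\eps$ that arrives by $\Tm$ and before $T-\eps/2$. After Step 1 it has clearance $3\eps/4$. Let $h$ be its profile and $t(s)$ its first passage time. Put $\theta=\eps/16$ and $h_1=h\vee b_1$, where $b<b_1\le\eps$ are chosen below.

The function $t(s)-\int_0^sh_1^{-1/2}$ is nondecreasing, and it is locally constant where $h>b_1$. Let $\sigma_1\le\dots\le\sigma_M$ be the positions where it passes $\theta,2\theta,\dots$. Then $M\le\Tm/\theta$ and $h(\sigma_j)\le b_1$. Put $r=3(\Tm+1)\sqrt b$. Choose $M$ disjoint intervals in $[0,L]$ of length $\theta\sqrt b$, the $j$-th within distance $r$ of $\sigma_j$. For $r'\in[0,r]$, let $\tilde h$ be the greatest profile below $h_1$ that equals $b$ on these intervals, at $0$, and on $[L-r',L]$.

Relative to $h_1$, each of the $M$ intervals adds a delay between $\theta(1-\sqrt{b/b_1})$ and $\theta$. Where its value is not prescribed, $\tilde h$ is the minimum of $h_1$ and $2M+2$ cones. If $Ar\le b_1$, then $h_1\le2b_1$ at their apexes, so by Lemma~\ref{lem:ramp} they add $O(M\sqrt{e^\kappa b_1}/a)$. Choose $b_1$ and then $b$, both at least $1/\Lambda$, so that $Ar\le b_1$, $r\le\theta$, and these errors total at most $\theta$. The clock of $\tilde h$ then satisfies
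\[
t(s-r)-2\theta\le\tilde t(s)\le t(s+r)+2\theta\qquad(s\le L-r'),
\]
with arguments truncated to $[0,L]$. This part of the graph therefore has clearance $\eps/2$, and the rest lies over the last slab. The duration is below $T$ for $r'=0$ and above $T$ for $r'=r$. An intermediate $r'$ gives the required piece.

(b) The piece has margin at least $\eps/16$ to the original position of every lane and round wall. Its margin at the gates gives the same for inert walls. By Lemma~\ref{lem:ramp}, the two cones change the clock by at most $\eps/32$ if $b$ is small enough.
\end{proof}

From now on, all profiles satisfy $b\le h\le\hb$. Such a profile on a subinterval extends to $[0,L]$: continue it by constants and take the minimum with $\hb$. The greatest and least profiles through a point $z$ between $b$ and $\hb$ are
\[
u_z=\hb\wedge(\acc_z\vee\brk_z),\qquad l_z=b\vee(\acc_z\wedge\brk_z).
\]
The setting is invariant under the \emph{reversal} $(s,t)\mapsto(-s,-t)$, which exchanges lower and upper walls.

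\section{Characterization of Reachable States}\label{sec:char}

This section proves the two structural results, Theorems~\ref{thm:lane} and~\ref{thm:pack}. We first describe the states in which a constraint can be touched.

\subsection{Ports}

Fix a deadline $T$, and put $\delta=\eps\sqrt b/32$. A \emph{state} is a triple of position, time and speed. A \emph{port} is one of the following curves of states.
\begin{itemize}
\item A \emph{vertex} is an endpoint of a gate, the start $(0,0)$ or the goal $(L,T)$, taken with all speeds in $[b,\hb(s)]$.
\item A lane or round wall gives the states $(s,g(s),h_g(s))$ at distance at least $\delta$ from its stations.
\end{itemize}
A profile \emph{passes through} a state if it has that speed at that position. For a piece that starts or ends on a wall, we only consider corridors containing that wall.

Vertices and round walls are called \emph{fans}. On a fan, the speed $x$ determines the position $s(x)$ and the time $t(x)$, and $s(x)$ is $1/a$-Lipschitz. A round wall is strictly steeper than any solution that meets it. Hence, for both kinds of fan, a solution $h$ through the state $x$ satisfies
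\begin{equation}\label{eq:fan}
\operatorname{sign}\bigl(h(s(x'))-x'\bigr)=\operatorname{sign}(x-x')\quad\text{for all states }x'\text{ of the fan.}
\end{equation}
In particular $l_x$ and $u_x$ are nondecreasing in $x$, and the profiles through some state of $[x_0,x_1]$ are those with $l_{x_0}\le h\le u_{x_1}$.

Number the ports $P_0,\dots,P_N$ from left to right, by station and by slab, with the start first and the goal last. Thus $N=O(n)$. Number the walls of each channel consecutively. Put lanes before round walls if the width is nonincreasing, and after them otherwise. Two fans are \emph{separated} if their ranges of positions are at least $\delta$ apart. The numbering has the following property.
\begin{enumerate}
\item[(O)] Suppose a profile passes through one port of a corridor and, strictly later, through another. Then the first has the smaller number, unless they are the two lanes of one channel. If both are fans, they are separated.
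\end{enumerate}
Only the two walls of one channel need checking. If the width is nonincreasing, then $h_{g^-}\le h_{g^+}$. After a round lower wall we have $h<h_{g^-}$, and after a round upper wall we have $h>h_{g^+}$. So neither wall is met after a round one. By reversal, if the width is nondecreasing, neither wall is met before a round one.

Fix a level $\eta>0$ and a piece with violation at most $\eta$. A \emph{contact} is a position at which some constraint is violated by exactly $\eta$. Suppose the piece runs between two ports of its corridor. Then every interior contact has the position and speed of a state of a port, with a time offset of $\eta$. Indeed, a contact with a gate is at a vertex. A contact with a wall is not within $\delta$ of a station, because the gate there is tighter by $\eps/8$ and $t-g$ changes by at most $\eps/32$ over that distance. It is also an extremum of $t-g$, so $h=h_g$ there.

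\subsection{Joining and leaving a lane}

\begin{theorem}\label{thm:lane}
Fix a corridor and a level $\eta$, and call a piece admissible if its violation is at most $\eta$. Let $(h,t)$ be admissible on $[\sigma_0,\sigma_1]$. Suppose that no admissible piece with the same end states has a contact in $(\sigma_0,\sigma_1)$.
\begin{enumerate}
\item[a)] Suppose that $\sigma_0$ is a contact with a lower (upper) lane, inside its open slab and with $h=h_g$ there. Then $h$ is the least (greatest) profile with its end speeds.
\item[b)] If $\sigma_1$ is such a contact with a lower (upper) lane, then $h$ is the greatest (least) profile with its end speeds.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) for a lower lane. The upper case exchanges the roles of $(\vee,\brk,b)$ and $(\wedge,\acc,\hb)$, and (b) follows by reversal.

Suppose $h$ is not the least profile $l$. This remains true if $\sigma_1$ is slightly decreased, so we may assume that $\sigma_1$ is not a contact. The duration of $l$ strictly exceeds that of $h$.

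We first arrange that $h\le h_g$ on some interval $[\sigma_0,\rho]$. If $h-h_g$ has no zero just after $\sigma_0$, admissibility forces it to be negative there. Otherwise take a zero $\rho$ close to $\sigma_0$. On $[\sigma_0,\rho]$, the duration of $h$ is at least that of $h_g$, by admissibility, and at most that of $h\wedge h_g$. Replace $h$ there by $\med(h\wedge h_g,\theta,h_g)$, with the constant $\theta$ chosen to preserve the duration. The new piece respects the lane. It also respects the opposite wall if $\rho$ is close enough to $\sigma_0$. By hypothesis it has no contact in $(\sigma_0,\sigma_1]$, and it still differs from $l$.

For $\sigma\in(\sigma_0,\rho)$, let $k_\sigma$ follow $h_g$ up to $\sigma$, then brake, and stay at $b$ if it gets there. Since $h\ne l$, the braking curve from the initial state ends strictly below $h(\sigma_1)$. Hence $k_\sigma(\sigma_1)\le h(\sigma_1)$ for $\sigma$ near $\sigma_0$. The profiles $l\vee k_\sigma\le h\vee k_\sigma$ then have the end speeds of $h$. They equal $h_g$ on $[\sigma_0,\sigma]$ and are at most $h_g$ on $[\sigma_0,\rho]$. As $\sigma\downarrow\sigma_0$, they tend to $l$ and $h$.

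For $\sigma$ near $\sigma_0$, some profile $\med(l\vee k_\sigma,\theta,h\vee k_\sigma)$ therefore has the duration of $h$. It lies below $h\vee k_\sigma$, so their clocks differ by at most the difference of their durations. Its clock thus tends uniformly to $t$. It respects the lane on $[\sigma_0,\rho]$, and all other constraints have slack. So it is eventually admissible, with a contact at $\sigma$. This is a contradiction.
\end{proof}

\subsection{From one fan to another}

Let $P$ and $Q$ be separated fans, with $P$ first. A profile through $x\in P$ and $w\in Q$ has \emph{lateness}
\[
\Phi(h)=t(x)+\int_{s(x)}^{s(w)}h^{-1/2}-t(w).
\]
Its \emph{completion} $\hat h$ follows $P$ from the left end of that port to $s(x)$, then follows $h$, and then follows $Q$ to its right end. Its clock starts exactly on $P$. All completions are defined on the same interval, and $\Phi(h)$ is the duration of $\hat h$ minus a constant. On the range of a round port, (\ref{eq:fan}) gives $\hat h=h\vee h_g$ or $\hat h=h\wedge h_g$, with the choice independent of $h$. Thus $\Phi$ is nonincreasing in $h$ and $\Lambda$-Lipschitz in the uniform norm.

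For a closed interval $I\subseteq P$, let $R^\zeta(I)$ be the set of $w\in Q$ such that some profile through $I$ and $w$ has $|\Phi|\le\zeta$. This definition ignores the obstacles.

\begin{lemma}\label{lem:connect}
Let $\zeta>0$.
\begin{enumerate}
\item[a)] $R^\zeta(I)$ is a closed interval, possibly empty.
\item[b)] Two profiles $h_0,h_1$ through $P$ and $Q$ with $|\Phi|\le\zeta$ are joined by a continuous path of such profiles, all between $h_0\wedge h_1$ and $h_0\vee h_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The profiles through $I=[x_0,x_1]$ and $w$ are those between $l=l_{x_0}\vee l_w$ and $u=u_{x_1}\wedge u_w$. They exist when $l_{x_0}\le u_w$ and $l_w\le u_{x_1}$. The family $\med(l,\theta,u)$ shows that one of them has $|\Phi|\le\zeta$ exactly when $\Phi(u)\le\zeta$ and $\Phi(l)\ge-\zeta$. Each of these four conditions is closed and monotone in $w$.

(b) Consider $(h_0\wedge h_1)\vee(h_1\wedge\theta)\vee(h_0\wedge\theta')$. It equals $h_0$ at $(\theta,\theta')=(b,H)$ and $h_1$ at $(H,b)$. Raise $\theta$ until $\Phi=-\zeta$, then lower $\theta'$ until $\Phi=\zeta$, and repeat. By the Lipschitz bound, one parameter reaches its final value after finitely many steps. Then move the other to its final value. During that move, $\Phi$ varies monotonically between two values in $[-\zeta,\zeta]$.
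\end{proof}

\begin{theorem}\label{thm:pack}
Let $0<\zeta<\min\{1,\,a\delta^2/(2H^{3/2})\}$. Let $I_1,\dots,I_k\subseteq P$ be closed intervals such that the sets $R^{\zeta/2}(I_i)$ are nonempty and the sets $R^\zeta(I_i)$ are pairwise disjoint. Then
\[
k=O\bigl(\sqrt\kappa\,\log\Lambda\,\log(\Lambda/\zeta)\bigr).
\]
\end{theorem}

\begin{proof}
Choose profiles $h_i$ through $x_i\in I_i$ and $w_i\in Q$ with $|\Phi(h_i)|\le\zeta/2$, numbered so that $w_1<\dots<w_k$. Choose $v_i\in(w_i,w_{i+1})$ outside all the sets $R^\zeta(I_j)$. We use (\ref{eq:fan}) throughout.

\emph{Step 1: the $x_i$ decrease.} Suppose that $x_i\le x_j$, where $j=i+1$, and write $v=v_i$. If $u_v(s(x_j))\ge x_j$, then $h_j\wedge u_v$ and $(h_i\vee h_j)\wedge u_v$ both pass through $x_j$ and $v$. The first is at most $h_j$ and the second is at least $h_i$. Hence $v\in R^{\zeta/2}(I_j)$, which is false. In the same way, $l_v(s(x_i))\le x_i$ would give $v\in R^{\zeta/2}(I_i)$.

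So $h_j$ leaves $P$ above $\brk_v$ and $h_i$ leaves $P$ below $\acc_v$. From the later departure to the earlier arrival, which is a distance of at least $\delta$, we get $h_j-h_i\ge2a(s(v)-s)\ge0$. Elsewhere one of the completions lies on a port, and $\hat h_j\ge\hat h_i$. Hence $\Phi(h_i)-\Phi(h_j)\ge a\delta^2/(2H^{3/2})>\zeta$, a contradiction.

\emph{Step 2: coordinates.} Split $[b,H]$ into $O(\log\Lambda)$ ranges, each of length at most $H/\kappa$ and with endpoint ratio at most $2$. It suffices to bound $k$ by $O(\sqrt\kappa\log(\Lambda/\zeta))$ when all $w_i$ lie in one range.

For a point $z=(s,y)$, let $p(z)$ and $q(z)$ be the values of $\acc_z$ and $\brk_z$ at $s(w_1)$. Each acceleration curve meets each braking curve exactly once, so $(p,q)$ is a locally Lipschitz homeomorphism of the plane. Along $Q$, both coordinates increase strictly with the speed. Let
\[
\Pi=\{p(w_1)<p<p(w_k),\ q(w_1)<q<q(w_k)\}.
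\]
On $\Pi$ we have $w_1+a|s-s(w_1)|<y<w_k$, and so $\lambda|s-s(w_1)|\le1$. Almost everywhere on $\Pi$, therefore, $p_y,q_y\in[1/e,e]$, while $-p_s/p_y$ and $q_s/q_y$ lie in $[a,A]$. The Jacobian has modulus in $[2a/e^2,2Ae^2]$. Let $\mu$ be the measure $\frac12y^{-3/2}\,ds\,dy$. Its density on $\Pi$ with respect to $dp\,dq$ is at most $\Lambda$, and varies by a factor of at most $2^{3/2}e^4\kappa<160\kappa$.

Points of $\Pi$ over $[0,L]$ satisfy $h_1(s)<y<h_k(s)$. By Step 1, $h_1\ge h_k$ at each $s(x_i)$. Since $\Pi$ is connected and meets $Q$, it lies to the right of all these positions.

\emph{Step 3: an area inequality.} Fix $1<i<k$, write $v^-=v_{i-1}$ and $v^+=v_i$, and put
\[
u=(h_i\vee h_k)\wedge u_{v^-},\qquad l=(h_i\wedge h_1)\vee l_{v^+}.
\]
Since $u_{v^-}\ge h_1$, both $u$ and $h_i\wedge u_{v^-}$ pass through $x_i$ and $v^-$. The latter has $\Phi\ge-\zeta/2$, and no profile between the two has $|\Phi|\le\zeta$. Hence $\Phi(u)>\zeta$. Likewise $l_{v^+}\le h_k$, the profile $l$ passes through $x_i$ and $v^+$, and $\Phi(l)<-\zeta$. Subtracting,
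\begin{equation}\label{eq:area}
\mu\{\hat u<y<\hat l\}>2\zeta+\mu\{\hat l<y<\hat u\}.
\end{equation}

A point of the left set has $u<y<l\le h_i\vee h_k$. This forces $y>u_{v^-}\ge h_1$, and then $y<l_{v^+}$. So the left set is contained in the rectangle
\[
p(v^-)<p<p(v^+),\qquad q(v^-)<q<q(v^+).
\]
The right set contains the rectangle
\[
p(v^+)<p<p(w_k),\qquad q(w_1)<q<q(v^-).
\]
Indeed, its points lie in $\Pi$, above $\acc_{v^+}$ and below $\brk_{v^-}$, so $l<y<u$. They lie to the right of $s(x_i)$ by Step 2. They lie to the left of both $s(v^-)$ and $s(v^+)$, because $\brk_{v^-}<\acc_{v^+}$ from either position onward. So $l$ and $u$ agree with their completions there.

\emph{Step 4: geometric growth.} Put $p_i=p(w_k)-p(v_i)$ and $q_i=q(v_i)-q(w_1)$, both in $(0,\Lambda]$. By (\ref{eq:area}) and Step 2, the differences $p_{i-1}-p_i$ and $q_i-q_{i-1}$ are at least $\zeta/\Lambda$, and
\[
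160\kappa\,(p_{i-1}-p_i)(q_i-q_{i-1})\ge p_i\,q_{i-1}.
\]
So one of $p_{i-1}/p_i$ and $q_i/q_{i-1}$ is at least $1+(160\kappa)^{-1/2}$, and the other is at least $1$. The ratio $q_i/p_i$ thus grows by this factor at each step. For $2\le i\le k-2$ it stays in $[\zeta/\Lambda,\Lambda/\zeta]$, which gives the bound.
\end{proof}

\section{Algorithm}\label{sec:alg}

We count the work in \emph{sweeps}. A sweep integrates a bounded number of acceleration and braking curves. It combines them by maxima, minima and concatenation with constants, $\hb$ and wall speeds, and locates their crossings with the ports. It then evaluates the resulting clock against the walls and gates. We treat the profiles as exact, while clocks are needed only to a prescribed accuracy. Every search below is a bisection.

\subsection{Searching along lanes}

Theorem~\ref{thm:lane} leads to three two-parameter families of pieces. Let $\sigma_e$ be the first position at which a lane $e$ is known to be reachable. Let $k_\sigma$ be the least profile that follows $e$ on $[\sigma_e,\sigma]$ if $e$ is a lower lane, and the greatest such profile otherwise.
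\begin{enumerate}
\item[(L1)] \emph{From $e$ to a later fan $Q$.} Take $\med(l_w,k_\sigma,u_w)$, starting at $\sigma_e$ and completed along $Q$. Here $w$ ranges over the interval of states with $s(w)\ge\sigma_e$ and $l_w\le h_g\le u_w$ at $\sigma_e$.
\item[(L2)] \emph{From a fan to a given state of a later lane.} Take the reversal of (L1).
\item[(L3)] \emph{From $e$ to the state at $\sigma'>\sigma_e$ of another lane $e'$.} If $e$ is a lower lane, let $k'_\rho$ be the least profile that follows $e'$ on $[\rho,\sigma']$, and take $k_\sigma\vee k'_\rho$ on $[\sigma_e,\sigma']$. Restrict $\sigma$ so that $k_\sigma(\sigma')$ is at most the speed of $e'$, and $\rho$ so that $k'_\rho(\sigma_e)$ is at most the speed of $e$. If $e$ is an upper lane, use greatest profiles, $\wedge$ and the opposite inequalities.
\end{enumerate}
Pairs of walls in different channels of one slab are skipped. Every member of a family is a profile through its two end states, and its lateness $\Phi$ is defined as before. The parameters range over a rectangle. We call $\sigma$ the first parameter and the other one the second.

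\begin{lemma}\label{lem:search}
For each family and $\zeta\in(0,1)$, one can compute in $O(n\log^2(\Lambda/\zeta))$ sweeps a union of $O(n)$ closed intervals of values of the second parameter, with two properties. It contains every value for which some member has $|\Phi|$ and violation at most $\zeta$. For every value it contains, some member has both at most $20\zeta$, and such a member can be found by bisection.
\end{lemma}

\begin{proof}
By reversal it suffices to treat (L1) and (L3). Orient the parameters $(\xi,\upsilon)$ so that the members are nondecreasing in both. They are $\Lambda$-Lipschitz in both. We claim that the clocks of any two members satisfy
\begin{equation}\label{eq:nested}
\upsilon_2\ge\upsilon_1\quad\Longrightarrow\quad t_2\ge t_1-|\Phi_1|-|\Phi_2|\ \text{ everywhere.}
\end{equation}
The difference $t_2-t_1$ starts at $0$ and ends at $\Phi_2-\Phi_1$. So it is enough to show that, once $h_2>h_1$, we have $h_2\ge h_1$ from then on. This is clear if $\xi_2\ge\xi_1$. Assume $\xi_2<\xi_1$, so that $k_2\le k_1$, and let $h_2(s)>h_1(s)$.

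In (L1), either $h_2=l_{w_2}$ or $h_1=u_{w_1}$ at $s$, since otherwise $h_2\le k_2\le k_1\le h_1$ there. Up to the first arrival at $Q$, therefore, either $h_2$ is an acceleration curve or $h_1$ is a braking curve, and the order persists. After the first arrival it holds by (\ref{eq:fan}).

In (L3) with $e$ lower, we have $k_2'>k_1$ at $s$, and it suffices to keep $k_2'\ge k_1$. The strict inequality persists while $k_2'$ accelerates. The weak one persists once $k_1$ has left its lane. In between, both follow lanes. These then bound one channel of monotone width, so their speeds keep their order. The case of an upper lane is symmetric. This proves (\ref{eq:nested}).

A value $\upsilon$ admits a member with $|\Phi|\le\zeta$ exactly when $\Phi\le\zeta$ at the largest $\xi$ and $\Phi\ge-\zeta$ at the smallest. Both conditions are monotone in $\upsilon$. Bisection gives an interval $J$ that contains all such values, and on which both conditions hold with $2\zeta$. For any $\upsilon\in J$, bisection in $\xi$ gives a \emph{representative} with $|\Phi|\le3\zeta$.

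Fix a channel, and consider only its lower wall and the lower ends of its gates. Call $\upsilon$ good if its representative violates these by at most $6\zeta$, bad if by more than $7\zeta$, and either in between. If the left end of $J$ is good, keep all of $J$. Otherwise, if the right end is bad, keep nothing. Otherwise bisect to a bad value and a larger good value within $\zeta/\Lambda$ of it, and keep the part of $J$ from the bad value onward. By (\ref{eq:nested}), no discarded value has a member with $|\Phi|$ and violation at most $\zeta$. By (\ref{eq:nested}) and the Lipschitz bound, every kept representative has violation at most $15\zeta$.

Treat the upper constraints likewise, to get one interval for each channel. Take the union over the allowed channels of each slab, and intersect over the slabs.
\end{proof}

\subsection{Propagation}

Let $\eta_0=1/\Lambda$ be sufficiently small, and put $\eta_j=1000^{-j(N+1)}\eta_0$. Algorithm~\ref{alg} computes a set $V_j$ of approximately reachable states on each port. It always applies Lemma~\ref{lem:search} with tolerance $\eta_0/20$. Where a test has two thresholds, either outcome is allowed between them.

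\begin{algorithm}[ht]
\caption{Propagation for a deadline $T$}\label{alg}
\DontPrintSemicolon
$V_0\leftarrow\{b\}$\;
\For{$j=1$ \KwTo $N$}{
 \eIf{$P_j$ is a fan}{
  $U\leftarrow$ the union of the outputs of (L1) from all earlier lanes with $V_i\ne\emptyset$\;
  \For{each earlier fan $P_i$ separated from $P_j$, by decreasing $i$, and each component $I$ of $V_i$}{
   $\zeta\leftarrow\zeta_i:=8\cdot1000^i\eta_j$\;
   skip $I$ if $R^{\zeta/2}(I)=\emptyset$, but not if $R^{\zeta/4}(I)\neq\emptyset$\;
   find a closed interval $W$ with $R^{\zeta}(I)\subseteq W\subseteq R^{2\zeta}(I)$\;
   \For{each component $C$ of $W\setminus U$}{
    find one profile through $I$ and $C$ with $|\Phi|\le3\zeta$\;
    add $C$ to $U$ if its completion has violation at most $8\zeta$, but not if it exceeds $9\zeta$\;
   }
  }
  $V_j\leftarrow U$, with endpoints rounded outward within $P_j$ by at most $\eta_0$\;
 }{
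  call a position on $P_j$ \emph{accepted} if, with its state as target, (L2) returns a state of some earlier $V_i$ or (L3) returns a nonempty set from some earlier lane\;
  if the right end of $P_j$ is rejected, set $V_j\leftarrow\emptyset$\;
  otherwise bisect to positions $\sigma^-<\sigma^+\le\sigma^-+\eta_0$, with $\sigma^+$ accepted and $\sigma^-$ either rejected or the left end, and let $V_j$ be the part of $P_j$ from $\sigma^-$ onward\;
  if $P_j$ is the second lane of its channel, repeat this step once for both lanes, each with the other as an additional source, and add the results to their sets\;
 }
}
report success if $b\in V_N$\;
\end{algorithm}

The proof of Lemma~\ref{lem:connect}(a) shows how to find $W$, and each trial profile, by bisection. The skip test evaluates $\Phi$ at the greatest and least profiles through $I$ and $P_j$.

\section{Global Optimality and Complexity}\label{sec:opt}

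We now prove the main result. We then derive a bound on the bit complexity, and show that the dependence on $\kappa$ cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:main}
Consider the problem of Section~\ref{sec:problem}, with limits satisfying (\ref{eq:bounds}) and a tame decomposition into $n$ channels. Put $\ell=n^2+\kappa+\log(1/\eps)$. There is an algorithm that uses $O(\kappa n^4\ell^6)$ sweeps, with clocks accurate to $2^{-O(\ell)}$, and either correctly reports that $T_\eps=\infty$ or returns a collision-free motion that arrives by $T_\eps+2\eps$.
\end{theorem}

\begin{proof}
An \emph{$\eta$-link} from one state to another is a piece of positive length with violation at most $\eta$. Its end positions and end speeds are those of the two states, and its end times are correct to within $\eta$. We prove two statements by induction on $j\ge1$, treating the two lanes of a channel together.
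\begin{enumerate}
\item[(S$_j$)] Every state of $V_j$ is within $\eta_0$ of a state of $P_j$ that ends an $\eta_0$-link from a previously computed state. Distance is measured in speed on a fan, and in position on a lane.
\item[(C$_j$)] Let $0<\eta\le\eta_j$, and let an $\eta$-link lead from $V_i$ to $\beta\in P_j$, where $P_i$ is an earlier fan. If $P_j$ is a lane, assume also that the link ends in a contact with it at level $\eta$. Then $\beta\in V_j$.
\end{enumerate}

\emph{Lanes.} Let $P_j=e$ be a lane. Statement (S$_j$) follows from Lemma~\ref{lem:search}, because a link to $\sigma^+$ can be continued along $e$.

For (C$_j$), fix the corridor, the level $\eta$ and the exact initial state of the link. Among all links with these data that end in a contact with $e$, compactness gives an earliest end state $\beta$. It suffices to show that this $\beta$ lies in $V_j$. None of the links to $\beta$ has an interior contact with $e$. Choose one whose last interior contact is as late as possible. Let $\alpha\in P_r$ be the state of that contact, or the initial state if none of these links has an interior contact. The part from $\alpha$ to $\beta$ satisfies the hypothesis of Theorem~\ref{thm:lane}.

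Suppose first that $P_r$ is not the lane opposite $e$. Then $r<j$ by (O), and $\alpha\in V_r$, either by assumption or by (C$_r$). Continue the part from $\alpha$ along $e$ to any position $\sigma'$ at or after $\beta$. If $P_r$ is a fan, Theorem~\ref{thm:lane}(b) shows that the result belongs to (L2). If $P_r$ is a lane, extend it backward along $P_r$ as well; by Theorem~\ref{thm:lane}(a), it then belongs to (L3). After shifting the clock by at most $\eta$, both $|\Phi|$ and the violation are at most $2\eta\le\eta_0/20$. So every such $\sigma'$ is accepted, and $\beta\in V_j$ already after the first round.

Suppose instead that $P_r$ is the opposite lane. Its earliest contact precedes $\beta$, so the links to that contact have no contact with $e$. The preceding argument puts that contact, and hence $\alpha$, in $V_r$ during the first round. The same argument then gives $\beta\in V_j$ in the second round.

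\emph{Fans.} Let $P_j$ be a fan. We show by downward induction on $i$ that, once the fan $P_i$ has been processed,
\begin{equation}\label{eq:inner}
U\text{ contains the end of every }(\zeta_i/8)\text{-link from }V_i\text{ to }P_j.
\end{equation}
Since $\zeta_i/8\ge\eta_j$, this gives (C$_j$). Fix $I$, $\zeta=\zeta_i$ and a component $C$ of $W\setminus U$. Let $\mathcal F$ be the set of completed profiles through $I$ and $C$ with $|\Phi|\le3\zeta$. The following claim explains why one trial decides the whole of $C$.

\medskip\noindent
\emph{Claim.} Let $0\le\nu\le9\zeta$. If one member of $\mathcal F$ has violation at most $\nu$ in a corridor, then every member has violation less than $\eta:=\nu+7\zeta$ in that corridor.
\medskip

Suppose not. By Lemma~\ref{lem:connect}(b), $\mathcal F$ is path-connected, so some member has violation exactly $\eta$. Let it arrive at $w\in C$. Along the round ports $P_i$ or $P_j$, its violation is at most $3\zeta$. If $P_i$ or $P_j$ is a vertex, its violation there is at most $\nu+6\zeta$. So it has a contact strictly between departure and arrival, and none at either end.

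Consider all pieces in this corridor with the same end states and violation at most $\eta$. By compactness, one of them has a latest contact, say at a state $\alpha\in P_r$. By (O), $i<r<j$. Since $\eta\le16\zeta_i\le\eta_{j-1}\le\eta_r$, statement (C$_r$) gives $\alpha\in V_r$. If $P_r$ is a fan, the rest of the piece is an $\eta$-link with $\eta\le\zeta_r/8$, and (\ref{eq:inner}) for $r$ gives $w\in U$. If $P_r$ is a lane, Theorem~\ref{thm:lane}(a) applies to the rest of the piece. It yields a member of (L1) with $|\Phi|$ and violation at most $2\eta\le\eta_0/20$, so again $w\in U$. Both cases contradict $w\in C$, and the claim follows.

Now let a $(\zeta/8)$-link lead from $I$ to $w\notin U$. Its completion has $|\Phi|$ and violation at most $\zeta/4$. So $I$ is not skipped, and $w$ lies in some $C$. By the claim with $\nu=\zeta$, the trial profile has violation less than $8\zeta$, and $C$ is added. This proves (\ref{eq:inner}). Conversely, if $C$ is added, the claim with $\nu=9\zeta$ gives a $16\zeta$-link to every state of $C$. Together with Lemma~\ref{lem:search}, this proves (S$_j$).

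\emph{The output.} If $T\ge T_\eps+\eps$, then Lemma~\ref{lem:reduce}(a) and (C$_N$) show that Algorithm~\ref{alg} succeeds.

Whenever it succeeds, tracing (S$_j$) backward gives a chain of at most $2N$ links from the start to the goal, each found by bisection. Each link has length at least $\delta$, since it either joins ports at that distance or crosses a channel. Consecutive end states differ by at most $\Lambda\eta_0$. Extend or shorten the links so that their positions match. Remove each jump in speed by taking the minimum with the cone at its lower value, and run one clock from $t(0)=0$. By Lemma~\ref{lem:ramp}, the resulting piece has violation and arrival error at most $\Lambda\sqrt{\eta_0}\le\eps/16$. Lemma~\ref{lem:reduce}(b) turns it into a collision-free motion that arrives by $T+\eps/8$.

Run the algorithm first with $T=\Tm+\eps$. Failure proves that $T_\eps=\infty$. Otherwise bisect on $T$ until a successful value is within $\eps/2$ of a failed value or of $0$. The corresponding motion arrives by $T_\eps+2\eps$.

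\emph{The number of sweeps.} All tolerances are at least $2^{-O(\ell)}$, so each bisection has $O(\ell)$ steps. On a fan, $U$ starts with $O(n^2)$ components. Adding $C$ keeps $U$ closed, and creates a new component only if $C=W$ is disjoint from $U$. For a fixed source $P_i$, the intervals $W$ that do so are pairwise disjoint. By Theorem~\ref{thm:pack} there are $O(\sqrt\kappa\,\ell^2)$ of them. Thus $U$ and all the sets $V_j$ have at most $K=O(n\sqrt\kappa\,\ell^2)$ components. One run makes $O(n^2K^2)$ trials of $O(\ell)$ sweeps each, and $O(n^2\ell)$ calls to Lemma~\ref{lem:search}. There are $O(\ell)$ runs, which gives the stated total.
\end{proof}

\begin{corollary}\label{cor:bit}
Let $f^\pm$ and $B_u>0$ be piecewise constant functions of $s$ that satisfy (\ref{eq:bounds}). Let the obstacles form an open semialgebraic set, described by polynomials of bounded degree, at positive distance from the line $s=L$. If all data are rational, the conclusion of Theorem~\ref{thm:main} is achieved in a number of bit operations polynomial in the input length, $\kappa$ and $\log(1/\eps)$.
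\end{corollary}

\begin{proof}
The profile $\hb$ is piecewise linear with rational data. Take a cylindrical decomposition of the plane adapted to the obstacles and the horizon \cite{BPR}. Add stations at the breakpoints of $f^\pm$ and $\hb$, and wherever a comparison in Definition~\ref{def:tame} changes sign. Each comparison is a semialgebraic condition of bounded complexity on at most two walls. This gives a tame decomposition of polynomial size. By root separation, the normalization of $\eps$ adds only a polynomial to $\log(1/\eps)$.

Each sweep depends on a bounded number of states and walls. Its profile has polynomially many parts, each linear or lying on a wall, with algebraic data of bounded degree. The extrema of $t-g$ occur at breakpoints or where $h=h_g$. The clock there is a sum of polynomially many algebraic numbers of bounded degree, and it is needed only to $O(\ell)$ bits. In the rounding step, move each endpoint of $V_j$ to a multiple of $\eta_0$ or to an end of the port. Round the states likewise when tracing back, which changes only the constant in the error $\Lambda\eta_0$. Degrees and bit lengths then do not accumulate from port to port.
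\end{proof}

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, Corollary~\ref{cor:bit} is false with $\log\kappa$ in place of $\kappa$.
\end{theorem}

\begin{proof}
We reduce from Subset Sum \cite{GJ}, with positive integers $c_1,\dots,c_m$ of sum $S$ and a target $0\le c_0\le S$. Put $\tau=1/(1000S)$ and $\rho=\tau/(Dm^2)$, where $D$ is a large absolute constant. Let $L=2m+3$, $\Tm=2m+5$, $B_u=1.1$ and $\eps=\rho$. Set $f^\pm=\pm\rho$ on the stretches $[2k-1+\rho,\,2k+1-\rho]$ for $1\le k\le m$, and $f^\pm=\pm1/(10\rho)$ elsewhere. Both $\log\kappa$ and $\log(1/\eps)$ are polynomial in the input length.

Write $d(s)=t(s)-s-1$. Place barriers of thickness $2\rho$ centred at $1$, at each $2k$, and at $2m+1$. They are open only in time windows of half-width $10(m+1)\rho$, centred on the values
\[
d(1)=0,\qquad d(2k)\in\{0,(-1)^k\tau c_k\},\qquad d(2m+1)=2(-1)^m\tau c_0 .
\]

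Consider a collision-free motion. Between consecutive barriers, its time exceeds the distance by at most $0.01$. By the speed limit, each unit interval $[j,j+1]\subseteq[1,2m+1]$ then takes time at most $1.06$. The limits $f^\pm$ now give $h\ge1/2$ on $[1,2m+1]$. Since $h$ varies by $O(\rho)$ on each stretch,
\begin{equation}\label{eq:mid}
d(2k+1)=2d(2k)-d(2k-1)+O(\rho).
\end{equation}
Summing with alternating signs gives $2\tau c_0=2\tau\sum_{k\in X}c_k+O(m^2\rho)$, where $X$ indexes the barriers passed through their second window. For large $D$, this forces $\sum_{k\in X}c_k=c_0$.

Conversely, such a set $X$ determines values of $d$ at the integers by (\ref{eq:mid}) without the error term. They are at most $0.002$ in modulus. Interpolate them linearly, which gives a constant speed on each stretch. The changes in $h$ are below $0.01$, so they fit into the gaps between the stretches, and they alter the clock by less than $m\rho$ in total. Add a start from rest, with a suitable initial wait, and a final stop. This motion has clearance $\rho$ and arrives by $\Tm$. An algorithm with the guarantee of Theorem~\ref{thm:main} therefore decides Subset Sum.
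\end{proof}

\section{Conclusion}

The lattice of speed profiles controls the path parametrization problem even when moving obstacles rule out a pointwise optimal profile. For tame obstacles and an agent that can always accelerate and brake, polynomially many sweeps find a collision-free motion within $2\eps$ of the best motion with clearance $\eps$. The exponents in our bound are large, and we have not tried to reduce them or to test the algorithm numerically. Our analysis does not cover limits that vanish or change sign at the maximal speed, nor agents that may reverse along the path.

\end{document}
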